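# The Measurement Complexity of Entanglement Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed list of observables that decides entanglement for every quantum state must amount to full tomography. We determine what is needed when only states at trace-norm distance at least $\varepsilon$ from the separable set have to be certified. For two $d$-level systems, the optimal number of expectation values is of order $\min\{d^3/\varepsilon^2,d^4\}$. Independent random product observables attain this order, and adaptively chosen global observables cannot improve on it. For fixed $\varepsilon$, earlier bounds left the range from about $d^2$ to $d^4$ open. For $\varepsilon\gtrsim d^{-1/2}$, we also show that the smallest family of witnesses detecting all such states has size $\exp(\Theta(d^3/\varepsilon^2))$, and that $d^3$ becomes $d^{k+1}$ for $k$ parties. The upper bounds come from a principle developed for random neural networks: separation by random hyperplanes is governed by the ratio of Gaussian mean width to distance. The lower bounds use states whose entanglement is spread over many overlapping blocks.

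**Keywords:** Entanglement detection, entanglement witnesses, hyperplane separation, Gaussian mean width, adaptive measurements

## 1 Introduction

One can always prove that an unknown quantum state is entangled by reconstructing it. On $\mathbb C^d\otimes\mathbb C^d$ this takes $d^4-1$ expectation values, and much work has gone into cheaper methods (Gühne and Tóth, 2009). Two obstacles are known. A fixed list of observables that decides entanglement for all states must be tomographically complete (Carmeli et al., 2016; Lu et al., 2016), and typical noisy states need many observables (Liu et al., 2022). Neither result determines the cost for states that are far from separable.

Let $k\ge2$. A *state* is a positive semidefinite matrix of trace one on $(\mathbb C^d)^{\otimes k}$. The set $\mathrm{Sep}$ of *separable* states is the convex hull of the projections $xx^*$ onto product unit vectors $x=x_1\otimes\dots\otimes x_k$. A *witness* is a Hermitian matrix $W$ with $\operatorname{Tr}(W\sigma)\ge0$ for all $\sigma\in\mathrm{Sep}$. It *detects* $\rho$ if $\operatorname{Tr}(W\rho)<0$.

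**Problem 1.** Consider the set
$$\mathcal X_\varepsilon:=\{\rho\text{ a state}\mid \|\rho-\sigma\|_1\ge\varepsilon\text{ for all }\sigma\in\mathrm{Sep}\}.$$

> *How many expectation values are needed to prove that an unknown $\rho\in\mathcal X_\varepsilon$ is entangled? How many witnesses, fixed in advance, are needed to detect all of $\mathcal X_\varepsilon$?*

We use the notion of proof of Liu et al. (2022, Def. 3), and allow both randomization and adaptivity.

**Definition 1.** A *strategy with $M$ observables* draws a random seed. For $i=1,\dots,M$, it then chooses a Hermitian matrix $O_i$ as a measurable function of the seed and of $(y_1,\dots,y_{i-1})\in\mathbb R^{i-1}$, and receives $y_i=\operatorname{Tr}(O_i\rho)$. It *certifies* $\rho$ if no $\sigma\in\mathrm{Sep}$ satisfies $\operatorname{Tr}(O_i\sigma)=y_i$ for all $i$.

Let $M_k(d,\varepsilon)$ be the least $M$ for which some strategy certifies each $\rho\in\mathcal X_\varepsilon$ with probability at least $1/2$. Let $N_k(d,\varepsilon)$ be the least size of a family of witnesses such that each $\rho\in\mathcal X_\varepsilon$ is detected by some member.

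We begin with three consequences of the main result, Theorem 6.

### 1.1 Two Parties: Certification Without Tomography

**Theorem 2 (Observables).** There are absolute constants $d_0,\varepsilon_0>0$ such that, for $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$,
$$M_2(d,\varepsilon)\asymp\min\{d^3/\varepsilon^2,\ d^4\}.$$
The upper bound is attained by non-adaptive observables of the form $A\otimes B$.

At fixed distance, one therefore saves a factor of order $d$ over tomography, with no assumption on the rank of the state. No larger saving is possible, and the saving disappears at $\varepsilon\asymp d^{-1/2}$.

### 1.2 Fixed Families of Witnesses

The second question asks how many halfspaces are needed to approximate $\mathrm{Sep}$ from outside, within the set of states.

**Theorem 3 (Witnesses).** There are absolute constants $d_0,\varepsilon_0>0$ such that, for $d\ge d_0$ and $\varepsilon_0/\sqrt d\le\varepsilon\le\varepsilon_0$,
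$$\log N_2(d,\varepsilon)\asymp d^3/\varepsilon^2.$$
The upper bound is attained by supporting hyperplanes of $\mathrm{Sep}$ with independent Gaussian normals.

### 1.3 Towards Many Parties

For $k$ parties, tomography takes $d^{2k}-1$ expectation values, and the saving is larger.

**Theorem 4 (Many parties).** For each $k\ge2$ there are $d_0,\varepsilon_0>0$ such that, for $d\ge d_0$ and $\varepsilon_0/\sqrt d\le\varepsilon\le\varepsilon_0$,
$$M_k(d,\varepsilon)\asymp\log N_k(d,\varepsilon)\asymp d^{k+1}/\varepsilon^2.$$
The implied constants depend only on $k$.

### 1.4 Proof Strategy

The starting point is an idea of Dirksen et al. (2022, Secs. 1.4 and 3), who studied when a random neuron separates two classes. They write a Gaussian normal vector as a random combination of the rows of a Gaussian matrix. For sets of mean width $w$ separated with margin $\delta$, about $w^2/\delta^2$ rows preserve the separation. A random combination of these rows then separates the sets with probability about $\exp(-w^2/\delta^2)$, up to a logarithmic factor in the exponent.

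In our setting the rows are observables and their combinations give witnesses. The set $\mathrm{Sep}$ has mean width $O(\sqrt d)$, and $\mathcal X_\varepsilon$ lies at Euclidean distance at least $\delta=\varepsilon d^{-k/2}$ from it. Hence $w^2/\delta^2\lesssim d^{k+1}/\varepsilon^2$. Section 3 proves the two upper bounds, removing the logarithm and using product observables.

Most of the work goes into showing that this ratio is optimal. Take $k=2$ and $q\asymp\varepsilon^{-2}$. A suitably scaled Gaussian perturbation of the maximally mixed state on $\mathbb C^q\otimes\mathbb C^d$ is $\varepsilon$-far from separable, and it has $q^2d^2$ parameters. There is room for $d/q$ such blocks, with $qd^3$ parameters in total. Their direct sum is not a hard instance, since a strategy can examine one block and ignore the others.

We therefore label the blocks by an overcomplete family of vectors. The family is chosen so that every witness puts most of its weight on blocks that individually receive very little. We then show that a perturbation with the regularity of a Gaussian one, but a small fraction of its Euclidean length, gives a separable state. After too few measurements, the shortest perturbation consistent with the data is of this kind, so the data cannot certify entanglement.

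### 1.5 Related Literature

**Numbers of observables.** The closest earlier result is due to Liu et al. (2022). For a random state induced by an $s$-dimensional environment, they prove that $\Omega(s/\log s)$ observables are needed, and they also treat adaptive schemes. Such a state is typically within $O(d/\sqrt s)$ of the maximally mixed state in trace norm. For Problem 1, their bound thus gives at best the order $d^2/\varepsilon^2$. Szangolies et al. (2015) proposed certification by random local measurements and studied it numerically. We know of no earlier upper bound of order $o(d^4)$ for all of $\mathcal X_\varepsilon$.

**Numbers of witnesses.** Aubrun and Szarek (2017) show that $\exp(cd^3/\log d)$ positive maps are needed to detect all states that stay entangled when averaged with the maximally mixed state. Those states can lie within $O(1/d)$ of $\mathrm{Sep}$, so their theorem does not apply at fixed $\varepsilon$. Dai and Bao (2024) consider finite families of approximate witnesses. A net of bounded observables gives $\log N_2(d,\varepsilon)\lesssim d^4\log(1/\varepsilon)$ for small $\varepsilon$.

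**Other resources.** Bădescu and O'Donnell (2020) count copies of the state, and Gharibian et al. (2026) bound the size of semidefinite descriptions of $\mathrm{Sep}$. These costs are different from ours.

**Random separation.** Besides Dirksen et al. (2022), see Bandeira et al. (2017) for random projections of disjoint convex sets, and Bhattacharyya et al. (2024) for random hyperplanes separating a point from a polytope. The mean width bound for $\mathrm{Sep}$ goes back to Aubrun and Szarek (2006). For product observables we use the small-ball method of Mendelson (2015).

**Tools for the lower bound.** Gaussian perturbations of the identity were analyzed by Aubrun et al. (2014). Proposition 13 extends, up to a constant, the separable ball of Gurvits and Barnum (2002). Its norm is modeled on noncommutative Khintchine inequalities (Haagerup and Pisier, 1993), and its proof resembles the iteration of Haagerup and Musat (2007). The labels use an uncertainty principle for random frames (Lyubarskii and Vershynin, 2010), as in information locking (DiVincenzo et al., 2004; Fawzi et al., 2013). Orthogonalizing adaptive measurements of a Gaussian vector is standard (Traub et al., 1988).

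### 1.6 Overview and Notation

Section 2 states the main result. Section 3 contains the upper bounds, and Section 4 bounds the action of a witness on one block. Section 5 completes the proof, and Section 6 derives Theorems 2–4.

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Euclidean (Hilbert–Schmidt) and trace norms, and $\preceq$ for the semidefinite order. Hermitian matrices form a real Euclidean space with $\langle X,Y\rangle=\operatorname{Tr}(XY)$. A *standard Gaussian Hermitian matrix* is a standard Gaussian vector in this space. The *mean width* of a set $\mathcal C$ is $w(\mathcal C)=\mathbb E\sup_{z\in\mathcal C}\langle g,z\rangle$, with $g$ standard Gaussian.

The constants $c,C$ and those in $\lesssim,\asymp$ depend only on $k$. For Gaussian concentration, bounded differences, symmetrization and contraction, see Boucheron et al. (2013).

For Hermitian $Z$, let $\|Z\|_\times$ be the supremum of $|x^*Zx|$ over product unit vectors. This is a norm, because product projections span the Hermitian matrices. Completing $x$ to a product basis shows that $\|W\|_\times\le\operatorname{Tr}W$ for every witness. Hence nonzero witnesses have positive trace, and those of trace one form a compact set. By convex separation, a Hermitian matrix of trace one belongs to $\mathrm{Sep}$ if and only if its inner product with every witness is nonnegative.

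## 2 Main Result and Random Designs

**Definition 5.** A *Gaussian product observable* is a matrix $A_1\otimes\dots\otimes A_k$, where the $A_l$ are independent standard Gaussian Hermitian matrices on $\mathbb C^d$. A *Gaussian witness* is a matrix
$$\Big(\max_{\sigma\in\mathrm{Sep}}\langle g,\sigma\rangle\Big)I-g,$$
where $g$ is a standard Gaussian Hermitian matrix on $(\mathbb C^d)^{\otimes k}$.

**Theorem 6 (Main result).** For every $k\ge2$ there are $c,C,d_0,\varepsilon_0>0$ with the following properties. Let $d\ge d_0$, $0<\varepsilon\le\varepsilon_0$ and $0<\eta<1$.

(i) Let $O_1,\dots,O_M$ be independent Gaussian product observables, where $M\ge C(d^{k+1}/\varepsilon^2+\log(1/\eta))$. For each $\rho\in\mathcal X_\varepsilon$, with probability at least $1-\eta$,
$$\inf_{\sigma\in\mathrm{Sep}}\frac1M\sum_{i=1}^M|\langle O_i,\rho-\sigma\rangle|\ge c\,\varepsilon d^{-k/2}.$$

(ii) Let $N\ge\exp(Cd^{k+1}/\varepsilon^2)\log(2/\eta)$. With probability at least $1-\eta$, a family of $N$ independent Gaussian witnesses detects every state in $\mathcal X_\varepsilon$.

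(iii) Both $M_k(d,\varepsilon)$ and $\log N_k(d,\varepsilon)$ are at least $c\,d^{k+1}\min\{\varepsilon^{-2},d\}$.

Part (i) tolerates errors in the measured values whose average size is a small multiple of $\varepsilon d^{-k/2}$. Part (iii) holds even for exact values.

**Remark 7 (Scope).** We make no claim about the time needed to check a certificate, or about tests that may wrongly declare a separable state entangled. For $\varepsilon\ll d^{-1/2}$, the theorem determines the order of $M_2$, but not that of $\log N_k$, or of $M_k$ for $k\ge3$.

## 3 Certification by Random Hyperplanes

This section proves parts (i) and (ii). Put $\delta:=\varepsilon d^{-k/2}$. Since $\|Z\|_1\le d^{k/2}\|Z\|_2$, every $\rho\in\mathcal X_\varepsilon$ has Euclidean distance at least $\delta$ from $\mathrm{Sep}$.

**Lemma 8.** In a tensor product of $\ell\le k$ spaces of dimension at most $D$, there is a set $\mathcal N$ of at most $9^{2\ell D}$ product unit vectors such that
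$$\|Z\|_\times\le2^\ell\max_{x\in\mathcal N}|x^*Zx|\qquad\text{for all Hermitian }Z.$$
If $Z$ is centered Gaussian and $\operatorname{Var}(x^*Zx)\le s^2$ for all product unit vectors, then $\mathbb E\|Z\|_\times\lesssim s\sqrt D$. In particular, $w(\mathrm{Sep})\lesssim\sqrt d$.

**Proof.** Each unit sphere has a $1/4$-net of size at most $9^{2D}$. On such a net, the absolute value of a Hermitian quadratic form attains at least half its maximum. Apply this to each factor in turn. The second claim follows from the maximal inequality for Gaussian variables. ∎

The next lemma is a version of the hyperplane theorem of Dirksen et al. (2022) for a point and a convex set, with no logarithm in the exponent.

**Lemma 9.** Let $\mathcal C$ be a compact convex subset of a Euclidean space, with $w(\mathcal C)\le w$ for some $w>0$. Let $x$ have distance at least $\delta$ from $\mathcal C$. A standard Gaussian vector $g$ satisfies
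$$\mathbb P\Big(\langle g,x\rangle\ge\max_{z\in\mathcal C}\langle g,z\rangle+w\Big)\ge c\exp(-9w^2/\delta^2).$$

**Proof.** Let $z_0\in\mathcal C$ be nearest to $x$, and let $u=(x-z_0)/\|x-z_0\|_2$. Then $\langle u,x-z\rangle\ge\delta$ on $\mathcal C$. Write $g=\gamma u+g'$ with $g'\perp u$, so that $\gamma$ and $g'$ are independent.

The variable $Y=\max_{z\in\mathcal C}\langle g',z-x\rangle$ is nonnegative, as the choice $z=z_0$ shows. Jensen's inequality gives $\mathbb EY\le w$, so $\mathbb P(Y\le2w)\ge1/2$. If $Y\le 2w$ and $\gamma\ge3w/\delta$, then $\langle g,x-z\rangle\ge\gamma\delta-Y\ge w$ for all $z\in\mathcal C$. It remains to use $\mathbb P(\gamma\ge t)\ge ce^{-t^2}$. ∎

### 3.1 Proof of Theorem 6(ii)

By Lemmas 8 and 9, a Gaussian witness detects any given $\rho\in\mathcal X_\varepsilon$ with probability at least $p=\exp(-Cd^{k+1}/\varepsilon^2)$. The sets $\{W\mid\langle W,\rho\rangle<0\}$ are homogeneous halfspaces, so their VC dimension is at most $V=d^{2k}$.

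The net theorem of Blumer et al. (1989) states that $Cp^{-1}(V\log(2/p)+\log(2/\eta))$ independent samples meet all sets of measure at least $p$ in such a class, with probability at least $1-\eta$. The factor $V\log(2/p)$ is absorbed by increasing the constant in the exponent. ∎

### 3.2 Proof of Theorem 6(i)

The hypothesis ensures that $M\ge d^{k+1}$. We first show that
$$\mathbb E\Big\|\sum_{i=1}^MO_i\Big\|_\times\lesssim\sqrt{dM}.\tag{1}$$
For independent centered variables $Y_i$ and $p\ge2$, Rosenthal's inequality in the form of Pinelis (1994, Thm. 4.1) reads
$$\Big\|\sum_iY_i\Big\|_{L^p}\lesssim\sqrt p\,\Big(\sum_i\mathbb EY_i^2\Big)^{1/2}+p\,\Big\|\max_i|Y_i|\Big\|_{L^p}.$$
For a product unit vector $x$, the variable $Y_i=x^*O_ix$ is a product of $k$ independent standard normals. With $p=d$, the right side is at most $\sqrt{dM}+d^{1+k/2}M^{1/d}$. This is $O(\sqrt{dM})$, because $M^{1/d-1/2}\lesssim d^{-(k+1)/2}$. A maximum over the net of Lemma 8 increases the $L^d$-norm by a factor of at most $9^{2k}$. This proves (1).

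Fix $\rho\in\mathcal X_\varepsilon$. For $\sigma\in\mathrm{Sep}$, the variable $Y=\langle O_1,\rho-\sigma\rangle$ is a Gaussian polynomial of degree $k$ with $\mathbb EY^2=\|\rho-\sigma\|_2^2\ge\delta^2$. Hypercontractivity gives $\mathbb EY^4\le9^k(\mathbb EY^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P(|Y|\ge\delta/2)\ge\theta:=9^{-k}/2.$$
Thus $\varphi(t):=\min\{|t|,\delta\}$ satisfies $\mathbb E\varphi(Y)\ge\theta\delta/2$. Set
$$F:=\sup_{\sigma\in\mathrm{Sep}}\Big(\mathbb E\varphi(\langle O_1,\rho-\sigma\rangle)-\frac1M\sum_i\varphi(\langle O_i,\rho-\sigma\rangle)\Big).$$
The function $\varphi$ is $1$-Lipschitz and the $O_i$ are symmetric. Symmetrization, contraction and (1) give
$$\mathbb EF\le\frac2M\,\mathbb E\sup_{\sigma\in\mathrm{Sep}}\Big\langle\sum_iO_i,\sigma-\rho\Big\rangle\lesssim\sqrt{d/M}.$$
This is at most $\theta\delta/8$ if $C$ is large. By bounded differences, $F\le\theta\delta/4$ with probability at least $1-\exp(-M\theta^2/32)\ge1-\eta$. On this event, every average in (i) is at least $\theta\delta/4$. ∎

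## 4 Witnesses on a Single Block

In this section we work on the bipartite space $\mathbb C^q\otimes\mathbb C^d$. For $X=\sum_{i,j\le q}E_{ij}\otimes X_{ij}$, where the $E_{ij}$ are matrix units, put
$$X^\Gamma=\sum_{i,j}E_{ji}\otimes X_{ij},\qquad\operatorname{Tr}_1X=\sum_iX_{ii}.$$

**Definition 10 (Regular blocks).** Let $\mathcal K$ be the set of traceless Hermitian matrices $H$ such that $\|H\|,\|H^\Gamma\|\le C_0\sqrt{qd}$ and
$$\|(I\otimes Q)H(I\otimes Q)\|_2\le C_0\big(qr+\sqrt{rd}\big)$$
for every $r\le d$ and every orthogonal projection $Q$ of rank $r$ on $\mathbb C^d$.

The set $\mathcal K$ is compact and convex. The absolute constant $C_0$ is fixed in Lemma 15. The goal of the section is the following estimate.

**Theorem 11.** For every witness $W$, every $H\in\mathcal K$ and every integer $1\le t\le d$,
$$|\operatorname{Tr}(WH)|\lesssim\operatorname{Tr}W\cdot\Big(\sqrt{qd}\,\log(2q)+q\sqrt t+\frac{\|H\|_2}{\sqrt t}\Big).\tag{2}$$
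In particular, the choice $t=d$ gives
$$|\operatorname{Tr}(WH)|\lesssim\operatorname{Tr}W\cdot q\sqrt d.\tag{3}$$

### 4.1 An Inequality for Witnesses

**Lemma 12.** If $R\succeq0$, then $\pm R^\Gamma\preceq I\otimes\operatorname{Tr}_1R$ and $R\preceq q\,I\otimes\operatorname{Tr}_1R$.

**Proof.** On $q\times q$ matrices,
$$\operatorname{Tr}(Y)I\pm Y^{\mathsf T}=\tfrac12\sum_{i,j}(E_{ij}\pm E_{ji})Y(E_{ij}\pm E_{ji})^*,\qquad q\operatorname{Tr}(Y)I-Y=\sum_{U\ne I}UYU^*,$$
where $U$ runs over the $q^2$ Weyl (shift and phase) unitaries. These maps are therefore completely positive. Apply them to the first factor of $R$. ∎

For any matrix $X$, not necessarily Hermitian, define
$$S(X):=\operatorname{Tr}_1(XX^*)=\sum_{i,j}X_{ij}X_{ij}^*,\qquad\nu(X):=\max\{\|X\|,\|X^\Gamma\|,\|S(X)\|^{1/2}\}.$$
Both are unchanged when $X$ is replaced by $X^\Gamma$.

**Proposition 13.** Every witness $W$ satisfies $|\operatorname{Tr}(WX)|\le(1+\sqrt2)\operatorname{Tr}W\cdot\nu(X)$.

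**Proof.** Assume $\operatorname{Tr}W=1$ and put $\beta=\operatorname{Tr}_1W$. This is a state on $\mathbb C^d$. The matrix $W^\Gamma$ is also a witness, with the same partial trace $\beta$.

Let $g\in\mathbb C^q$ be a standard complex Gaussian vector, with $\mathbb Egg^*=I$. Put $\xi_{ij}=\bar g_ig_j-\delta_{ij}$ and $X(g)=\sum_{i,j}\xi_{ij}X_{ij}$. Wick's formula gives
$$\mathbb E[g_a\bar g_b\xi_{ij}]=\delta_{ai}\delta_{bj},$$
$$\mathbb E[g_a\bar g_b\xi_{ij}\bar\xi_{i'j'}]=\delta_{ab}\delta_{ii'}\delta_{jj'}+\delta_{ai}\delta_{bi'}\delta_{jj'}+\delta_{aj'}\delta_{bj}\delta_{ii'}.$$
With $R=XX^*$ and $R'=X^\Gamma(X^\Gamma)^*$, these identities say that
$$\mathbb E[gg^*\otimes X(g)]=X,\qquad\mathbb E[gg^*\otimes X(g)X(g)^*]=I\otimes S(X)+R+(R')^\Gamma.$$

The matrix $W_g=(g^*\otimes I)W(g\otimes I)$ is positive semidefinite, and $\mathbb E\operatorname{Tr}W_g=1$. Since $\operatorname{Tr}(WX)=\mathbb E\operatorname{Tr}(W_gX(g))$, the Cauchy–Schwarz inequality yields
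$$|\operatorname{Tr}(WX)|^2\le\mathbb E\operatorname{Tr}\big(W_gX(g)X(g)^*\big)=\operatorname{Tr}(\beta S(X))+\operatorname{Tr}(WR)+\operatorname{Tr}(W^\Gamma R').\tag{4}$$

Next we note that
$$\nu(X)\le1\quad\Longrightarrow\quad\nu(XX^*)\le1.\tag{5}$$
Indeed, $0\preceq R\preceq I$ gives $S(R)=\operatorname{Tr}_1R^2\preceq S(X)\preceq I$, and Lemma 12 gives $\|R^\Gamma\|\le\|S(X)\|\le1$.

Let $\kappa$ be the supremum of $|\operatorname{Tr}(WX)|$ over witnesses of trace one and matrices with $\nu(X)\le1$. It is finite by compactness. From (4) and (5) we get $\kappa^2\le1+2\kappa$, so $\kappa\le1+\sqrt2$. ∎

**Corollary 14.** Let $W$ be a witness of trace one, let $\beta=\operatorname{Tr}_1W$, and put $e(X):=\|(I\otimes\beta^{1/2})X\|_2$. Then
$$|\operatorname{Tr}(WX)|\le3\big(e(X)+\max\{\|X\|,\|X^\Gamma\|\}\big),\tag{6}$$
$$|\operatorname{Tr}(WX)|\le3\sqrt q\,e(X).\tag{7}$$

**Proof.** Keep the notation $R,R'$, and note that $e(X)^2=\operatorname{Tr}(\beta S(X))$. Suppose that a positive definite matrix $T$ satisfies
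$$S(X)\preceq T,\qquad R\preceq I\otimes T,\qquad R'\preceq I\otimes T.$$
Then $Y=(I\otimes T^{-1/2})X$ has $\nu(Y)\le1$. The matrix $\widetilde W=(I\otimes T^{1/2})W(I\otimes T^{1/2})$ is a witness of trace $\operatorname{Tr}(\beta T)$. By (5) and Proposition 13,
$$\operatorname{Tr}(WR)=\operatorname{Tr}(\widetilde WYY^*)\le(1+\sqrt2)\operatorname{Tr}(\beta T).$$
The same argument bounds $\operatorname{Tr}(W^\Gamma R')$. Hence (4) gives $|\operatorname{Tr}(WX)|^2\le9\operatorname{Tr}(\beta T)$. This extends to singular $T$ by adding $sI$ and letting $s\downarrow0$.

For (6), take $T=S(X)+\max\{\|X\|,\|X^\Gamma\|\}^2I$. For (7), take $T=qS(X)$, which is admissible by Lemma 12. ∎

### 4.2 Proof of Theorem 11

Assume $\operatorname{Tr}W=1$. Let $\beta_1\ge\dots\ge\beta_d$ be the eigenvalues of $\beta=\operatorname{Tr}_1W$, so that $\beta_r\le1/r$. Let $Q_r$ project onto the first $r$ eigenvectors. Put
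$$P_r=I\otimes Q_r,\qquad H^{(r)}=P_rHP_r,\qquad h_r=\|H^{(r)}\|_2,$$
with $P_0=0$. For $r<s$, define $X_{r,s}=\tfrac12(P_s-P_r)H(P_s+P_r)$. Then
$$X_{r,s}+X_{r,s}^*=H^{(s)}-H^{(r)},\qquad\|X_{r,s}\|_2^2\le h_s^2-h_r^2.$$
The projections act on the second factor, so $\|X_{r,s}\|,\|X_{r,s}^\Gamma\|\le C_0\sqrt{qd}$. Moreover, $e(X_{r,s})^2\le\beta_{r+1}h_s^2$. By (6),
$$\big|\operatorname{Tr}W(H^{(s)}-H^{(r)})\big|\lesssim\sqrt{qd}+\frac{h_s}{\sqrt{r+1}}.\tag{8}$$
This holds trivially for $r=s$. We now split the indices into three ranges.

*Large indices.* With $(r,s)=(t,d)$, the bound (8) is at most $\sqrt{qd}+\|H\|_2/\sqrt t$.

*Intermediate indices.* Let $t_l=\lfloor2^{-l}t\rfloor$ for $0\le l\le\lceil\log_2q\rceil$, and let $t_*\le t/q$ be the last of these numbers. We have $t_l\le2(t_{l+1}+1)$ and $h_{t_l}\le C_0\sqrt{t_l}\,(q\sqrt{t_l}+\sqrt d)$. Summing (8) over the pairs $(t_{l+1},t_l)$ gives
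$$\big|\operatorname{Tr}W(H^{(t)}-H^{(t_*)})\big|\lesssim\sqrt{qd}\,\log(2q)+q\sqrt t.$$

*Small indices.* If $t_*\ge1$, let $X=\sum_{r=1}^{t_*}X_{r-1,r}$, so that $X+X^*=H^{(t_*)}$. For $r\le t_*$ we have $h_r^2\le\lambda r$, where $\lambda=2C_0^2(q^2t_*+d)$. The summands of $X$ have orthogonal ranges, and summation by parts gives
$$e(X)^2\le\sum_{r\le t_*}\beta_r(h_r^2-h_{r-1}^2)=\sum_{r<t_*}(\beta_r-\beta_{r+1})h_r^2+\beta_{t_*}h_{t_*}^2\le\lambda\sum_{r\le t_*}\beta_r\le\lambda.$$
By (7), $|\operatorname{Tr}(WH^{(t_*)})|\lesssim\sqrt{q\lambda}\lesssim q\sqrt t+\sqrt{qd}$.

Adding the three estimates proves (2). Since $\|H\|_2\le2C_0qd$, (3) follows. ∎

### 4.3 Gaussian Blocks Are Regular

**Lemma 15.** If $C_0$ is a large enough absolute constant, then a standard Gaussian vector $G$ in the space of traceless Hermitian matrices satisfies $\mathbb P(G\notin\mathcal K)\le4e^{-d}$.

**Proof.** Lemma 8, with a single factor of dimension $qd$, gives $\mathbb E\|G\|\lesssim\sqrt{qd}$. The map $\Gamma$ is orthogonal, so $G^\Gamma$ has the same law as $G$. By Gaussian concentration, each of the two operator norm conditions fails with probability at most $e^{-d}$.

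Fix $r\ge1$. For contractions $U,V\in\mathbb C^{d\times r}$, put $F(U,V)=\|(I\otimes U)^*G(I\otimes V)\|_2$. This is the norm of the image of $G$ under a contraction into a space of real dimension $2q^2r^2$. Hence
$$\mathbb P\big(F(U,V)>\sqrt2\,qr+\sqrt{20rd}\big)\le e^{-10rd}.$$
The contractions have a $1/4$-net in operator norm of size at most $9^{2rd}$. As $F$ is a seminorm in each argument, its supremum is at most twice its maximum over pairs from the net. So the condition for rank $r$ fails with probability at most $9^{4rd}e^{-10rd}\le e^{-rd}$. The sum over $r$ is at most $2e^{-d}$. ∎

## 5 Proof of the Main Result (Theorem 6)

Only part (iii) remains. We use an integer $L\ge3$, to be chosen large in terms of $k$. Until it is chosen, implied constants do not depend on $L$.

**Lemma 16 (Labels).** Let $1\le\ell<k$, $n_1\ge1$ and $n_2,\dots,n_\ell\ge L$. Put $n=n_1\cdots n_\ell$. There are $L^\ell n$ real product unit vectors $v_j\in\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_\ell}$ with the following properties. For every witness $\alpha$ of trace one on this space, the numbers $p_j=v_j^*\alpha v_j\ge0$ satisfy:

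(a) $\sum_jp_j\lesssim L^\ell$.

(b) There is a set $J$ such that $\sum_{j\in J}p_j\lesssim L^{\ell-1}\log L$ and $p_j\lesssim(\log L)^\ell/n$ for all $j\notin J$.

(c) If $\alpha$ is a tensor product of states, then $\sum_jp_j^2\lesssim L(\log L)^{2\ell}$.

**Proof.** First let $\ell=1$, so that $\alpha$ is a state. Let the vectors $\sqrt n\,v_j$ have independent random signs as entries. An $r\times n$ sign matrix has norm at most $C(\sqrt r+\sqrt n+u)$ with probability at least $1-2e^{-u^2}$ (Vershynin, 2018, Thm. 4.4.5). Take $u^2=n\log(eL)+3$. There are at most $(eL)^n$ index sets of size $n$, so some choice of signs satisfies
$$\Big\|\sum_jv_jv_j^*\Big\|\lesssim L,\qquad\max_{|J|=n}\Big\|\sum_{j\in J}v_jv_j^*\Big\|\lesssim\log L.$$
This gives (a). It also gives (b), with $J$ indexing the $n$ largest $p_j$. Since $p_j\le1$, we have $\sum_jp_j^2\lesssim L$. If $n\ge L$, then (a) and (b) improve this to
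$$\sum_jp_j^2\lesssim(\log L)^2+L(\log L)/n\lesssim(\log L)^2.$$

For $\ell>1$, take all tensor products of the families just constructed. Multiplying the last two bounds over the factors proves (c).

We prove (a) and (b) by induction. Write the vectors as $u_i\otimes v'_{j'}$ with $u_i\in\mathbb C^{n_1}$. The matrix $\alpha_i=(u_i^*\otimes I)\alpha(u_i\otimes I)$ is a witness on the remaining factors. Its trace is $\pi_i=u_i^*\alpha^{(1)}u_i$, where the first marginal $\alpha^{(1)}$ of $\alpha$ is a state. Indices with $\pi_i=0$ contribute nothing. Hence $\sum_jp_j\lesssim L^{\ell-1}\sum_i\pi_i\lesssim L^\ell$.

Let $J_0$ be the set from (b) for $\alpha^{(1)}$, and let $J_i$ be the one for $\alpha_i/\pi_i$. Put $J=\{(i,j')\mid i\in J_0\text{ or }j'\in J_i\}$. Up to a constant, its mass is at most
$$L^{\ell-1}\sum_{i\in J_0}\pi_i+L^{\ell-2}\log L\sum_i\pi_i\lesssim L^{\ell-1}\log L.$$
Outside $J$, the two pointwise bounds multiply. ∎

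### 5.1 The Hard States

Let $q$ be an integer with $q_0\le q\le d$, where the integer $q_0\ge L^2$ is large in terms of $k$ and $L$. Apply Lemma 16 with $\ell=k-1$, $n_1=\lfloor d/q\rfloor$ and $n_2=\dots=n_{k-1}=d$. Put
$$\Lambda=L^{k-1},\qquad m=\Lambda n,\qquad\tau=\Lambda L^{-3/4}q\sqrt d,\qquad K=nq^2d^2/L^4.$$
Since $n_1\ge d/(2q)$,
$$K\ge\frac{qd^{k+1}}{2L^4}.\tag{9}$$

Embed $\mathbb C^{n_1}\otimes\mathbb C^q$ in the space of the first party. The labels $v_j$ live on $\mathbb C^{n_1}$ and on parties $2,\dots,k-1$. The blocks live on $\mathbb C^q$ and party $k$.

Let $\mathcal E$ be the Euclidean space of tuples $H=(H_1,\dots,H_m)$ of traceless Hermitian matrices on $\mathbb C^q\otimes\mathbb C^d$. For $H\in\mathcal E$, define
$$\Delta(H)=\sum_{j=1}^mv_jv_j^*\otimes H_j,\qquad\rho(H)=\frac1{nqd}\Big(I+\frac{\Delta(H)}\tau\Big).$$
Here $I$ is the identity on the embedded space, and both matrices are extended by zero. The map $\rho(\cdot)$ is affine, and its values have trace one.

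**Proposition 17.** Let $L$, and then $q_0$, be large enough. If $H\in\mathcal K^m$ and $\|H\|_2^2\le K$, then $\rho(H)\in\mathrm{Sep}$.

**Proof.** Let $W$ be a witness of trace one on the embedded $k$-party space. It suffices to show that $|\operatorname{Tr}(W\Delta(H))|\le\tau$.

Each $v_j$ is a product vector, so $W_j=(v_j^*\otimes I)W(v_j\otimes I)$ is a witness on $\mathbb C^q\otimes\mathbb C^d$. Its trace is $p_j=v_j^*\alpha v_j$, where the marginal $\alpha$ of $W$ on the labels is a witness of trace one. Take $J$ from Lemma 16(b). Then
$$\sum_jp_j\lesssim\Lambda,\qquad\sum_{j\in J}p_j\lesssim\frac{\Lambda\log L}L,\qquad\sum_{j\notin J}p_j^2\lesssim\frac{\Lambda^2}n.$$

We have $\operatorname{Tr}(W\Delta(H))=\sum_j\operatorname{Tr}(W_jH_j)$. Apply (3) for $j\in J$, and apply (2) with $t=\lceil d/L^2\rceil$ for $j\notin J$. By Cauchy–Schwarz, $\sum_{j\notin J}p_j\|H_j\|_2\lesssim\Lambda\sqrt{K/n}$. Therefore
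$$|\operatorname{Tr}(W\Delta(H))|\lesssim\frac{\Lambda\log L}L\,q\sqrt d+\Lambda\Big(\sqrt{qd}\,\log(2q)+q\sqrt t+\sqrt{\frac K{nt}}\Big).$$
For $q\ge q_0$, each term in the parentheses is at most $2q\sqrt d/L$. The total is thus at most $CL^{-1/4}(\log L)\,\tau$, which is less than $\tau$ for large $L$. ∎

**Proposition 18.** Let $L$, and then $q_0$, be large enough, and let $G$ be a standard Gaussian vector in $\mathcal E$. Then $\mathbb P(G\notin\mathcal K^m)\le0.01$. Moreover, for some $c_0=c_0(k,L)>0$,
$$\mathbb P\big(G\in\mathcal K^m\text{ and }\rho(G)\in\mathcal X_{c_0/\sqrt q}\big)\ge0.97.$$

**Proof.** The first claim follows from Lemma 15, because $4me^{-d}\le4\Lambda d^{k-1}e^{-d}$ and $d\ge q_0$. Write $\Delta=\Delta(G)$.

*Positivity.* Lemma 16(a), applied to states, gives $\sum_jv_jv_j^*\preceq C\Lambda I$. If $G\in\mathcal K^m$, it follows that
$$\|\Delta\|\lesssim\Lambda\sqrt{qd}=\tau L^{3/4}/\sqrt q.\tag{10}$$
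For $q\ge q_0$, the matrix $\rho(G)$ is then a state.

*Value on separable states.* Let $x=x_1\otimes\dots\otimes x_k$ be a product unit vector in the embedded space. The marginal $\alpha$ of $xx^*$ on the labels is a tensor product of states. The vectors $z_j=(v_j^*\otimes I)x$ satisfy $\|z_j\|_2^2=v_j^*\alpha v_j=p_j$. Hence $x^*\Delta x=\sum_jz_j^*G_jz_j$ has variance at most $\sum_jp_j^2$. By Lemma 16(c), Lemma 8 and Markov's inequality, with probability at least $0.99$,
$$\|\Delta\|_\times\le C\sqrt{Ld}\,(\log L)^{k-1}\le\tfrac18L^{3/4}\sqrt d.\tag{11}$$
Extension by zero does not change this norm.

*Value on $\rho(G)$.* The quantity
$$\|\Delta\|_2^2=\sum_{j,j'}|v_j^*v_{j'}|^2\langle G_j,G_{j'}\rangle$$
is a positive semidefinite quadratic form in $G$, with mean $\mu=m(q^2d^2-1)$. Its matrix has norm at most $\max_j\sum_{j'}|v_j^*v_{j'}|^2\lesssim\Lambda$, so its variance is $O(\Lambda\mu)$. By Chebyshev's inequality, $\|\Delta\|_2^2\ge mq^2d^2/4$ with probability at least $0.99$. In that case,
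$$\langle\Delta,\rho(G)\rangle=\frac{\|\Delta\|_2^2}{\tau nqd}\ge\tfrac14L^{3/4}\sqrt d.\tag{12}$$

When (10)–(12) hold, every $\sigma\in\mathrm{Sep}$ satisfies
$$\|\rho(G)-\sigma\|_1\ge\frac{\langle\Delta,\rho(G)-\sigma\rangle}{\|\Delta\|}\ge\frac{c_0}{\sqrt q}.\qquad∎$$

### 5.2 Proof of Theorem 6(iii)

Fix $L,q_0,c_0$, depending only on $k$, so that both propositions hold. Put $d_0=q_0$, $\varepsilon_0=c_0/\sqrt{q_0}$ and
$$q=\min\{d,\lfloor(c_0/\varepsilon)^2\rfloor\}.$$
Then $q_0\le q\le d$ and $c_0/\sqrt q\ge\varepsilon$. The event
$$\Omega=\{G\in\mathcal K^m,\ \rho(G)\in\mathcal X_\varepsilon\}$$
has probability at least $0.97$. By (9), it suffices to prove that $M_k(d,\varepsilon)\gtrsim K$ and $\log N_k(d,\varepsilon)\gtrsim K$.

**Observables.** Suppose that a strategy with $M$ observables certifies each state in $\mathcal X_\varepsilon$ with probability at least $1/2$. We may assume $M\le K$, and hence $M\le\dim\mathcal E$. Run the strategy on $\rho(G)$. By Fubini's theorem, we can fix its seed so that
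$$\mathbb P(\Omega\text{ holds and }\rho(G)\text{ is certified})\ge0.48.\tag{13}$$

Each value $y_i$ has the form $c_i+\langle z_i,G\rangle$, where $c_i\in\mathbb R$ and $z_i\in\mathcal E$ are determined by $O_i$. The Gram–Schmidt process gives orthonormal vectors $u_1,\dots,u_M$ with $z_i\in\operatorname{span}(u_1,\dots,u_i)$. If $z_i$ adds no new direction, we choose $u_i$ by a fixed measurable rule.

Put $\gamma_i=\langle u_i,G\rangle$. Then $u_i$ is a function of $\gamma_1,\dots,\gamma_{i-1}$. Complete the $u_i$ to an orthonormal basis that depends only on $\gamma_1,\dots,\gamma_M$, and define the remaining $\gamma_i$ in the same way. By induction and rotation invariance, all the $\gamma_i$ are independent standard normals. Set
$$H=\sum_{i\le M}\gamma_iu_i,\qquad\widetilde G=H-\sum_{i>M}\gamma_iu_i.$$
Changing the signs of the $\gamma_i$ with $i>M$ changes neither the basis nor the law of the coefficients. Hence $\widetilde G$ is a standard Gaussian vector. Also, $H=(G+\widetilde G)/2$ and $\mathbb E\|H\|_2^2=M$.

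Suppose that $G,\widetilde G\in\mathcal K^m$ and $\|H\|_2^2\le K$. Then $H\in\mathcal K^m$ by convexity, and $\rho(H)$ is separable by Proposition 17. Since $\langle z_i,H\rangle=\langle z_i,G\rangle$, this state reproduces all the measured values, so $\rho(G)$ is not certified. The probability in (13) is therefore at most
$$\mathbb P(\widetilde G\notin\mathcal K^m)+\mathbb P(\|H\|_2^2>K)\le0.01+M/K.$$
It follows that $M\ge0.47K$.

**Witnesses.** Fix a witness $W$, and suppose that the event
$$\mathsf A=\{G\in\mathcal K^m,\ \langle W,\rho(G)\rangle<0\}$$
has probability $p>0$. The barycenter $H=\mathbb E[G\mid\mathsf A]$ lies in $\mathcal K^m$ and satisfies $\langle W,\rho(H)\rangle<0$. Proposition 17 forces $\|H\|_2^2>K$. By Jensen's inequality,
$$e^{\|H\|_2^2}\le\mathbb E\big[e^{\langle H,G\rangle}\mid\mathsf A\big]\le p^{-1}e^{\|H\|_2^2/2}.$$
Thus $p\le e^{-K/2}$. If $N$ witnesses detect all of $\mathcal X_\varepsilon$, their events cover $\Omega$, so $N\ge0.97e^{K/2}$. Since $K\ge1$, we obtain $\log N\ge K/4$. ∎

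## 6 Proofs of Special-Case Results

### 6.1 Proof of Theorem 2

Take $k=2$. Theorem 6(i) with $\eta=1/2$ gives $M_2(d,\varepsilon)\lesssim d^3/\varepsilon^2$. Measuring a product basis of the Hermitian matrices determines $\rho$, so also $M_2(d,\varepsilon)\le d^4$. Both strategies are non-adaptive and use product observables. Theorem 6(iii) gives the matching lower bound. ∎

### 6.2 Proof of Theorems 3 and 4

Parts (i) and (ii) of Theorem 6, with $\eta=1/2$, give the upper bounds. If $\varepsilon\ge\varepsilon_0/\sqrt d$, then $\min\{\varepsilon^{-2},d\}\gtrsim\varepsilon^{-2}$, so part (iii) gives the lower bounds. Theorem 3 is the case $k=2$. ∎
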